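# Reconstructing the covariance matrix of a spherically truncated multinormal distribution at a universal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palombi, Toti and Filippini showed that the spectrum $\lambda$ of a normal covariance matrix in $v$ dimensions can be recovered by a fixed point iteration from the second moments within a ball of square radius $\rho$. Their proof gives no rate, and their schemes slow down as $\rho\to0$ or $v\to\infty$. We give an iteration that uses the same integrals and has relative error at most $13(\log2)^n$ on every eigenvalue after $n$ steps, for all $v$, $\rho$ and $\lambda$. The proof rests on a convexity property of gamma convolutions, and it also determines the exact domain of the reconstruction. A quadrature of uniform accuracy makes the total cost almost linear in $v$ and independent of $\rho$ and $\lambda$. Newton steps reduce the number of iterations for precision $\varepsilon$ to $10+\lceil\log_2\log_2(1/\varepsilon)\rceil$. We also determine the convergence rate of the original iteration up to absolute constants.

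## 1 Introduction

Tallis [1] found in 1963 that cutting off $X\sim\mathcal N_v(0,\Sigma)$ along a level surface of its density multiplies the covariance matrix by a known scalar. The situation is different when $X$ is conditioned to the ball $\mathcal B_v(\rho)=\{x:x^{\rm T}x\le\rho\}$. By rotation and reflection symmetry, the eigenvectors of $\Sigma$ survive. Its eigenvalues $\lambda$, however, are replaced by a non-linear function $\mu=\tau_\rho\cdot\lambda$. In principal axes,
$$\mu_k=\mathbb E[X_k^2\mid X\in\mathcal B_v(\rho)],\qquad k=1,\dots,v.$$

Palombi, Toti and Filippini [2] studied the inversion of $\tau_\rho$. Their main result is that, whenever a solution exists, the Gauss–Jacobi (GJ) sequence
$$\lambda^{(0)}=\mu,\qquad \lambda_k^{(n+1)}=\lambda_k^{(n)}\,\frac{\mu_k}{(\tau_\rho\cdot\lambda^{(n)})_k}\tag{1.1}$$
converges to it. The argument uses correlation inequalities discussed in [3] and proved by Mukerjee and Ong [4]. The range of $\tau_\rho$ and the speed of convergence were explored numerically. About 15,000 iterations were often needed for single precision at $v=10$ under strong truncation. Fits for an over-relaxed variant suggested a cost polynomial in $1/\rho$ and exponential in $v$. This was one motivation for the approximate, perturbative inversion of [5].

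Related work concerns the Bingham distribution, of which our truncated law is a projection. Wu, Zhang and Zhang [6] treat existence and uniqueness for its moment problem, and give expansions that are uniform in the eigenvalues, with constants depending on the dimension. Chen and Tanaka [7] compute its normalizing constant and maximum likelihood estimate numerically. For general truncation sets, the guarantees of [8] depend on the probability of the set. We know of no earlier convergence rate for the inversion of $\tau_\rho$ that is uniform in the dimension and the spectrum.

Here we replace eq. (1.1) by
$$\frac1{\lambda_k^{(n+1)}}=\frac1{\lambda_k^{(n)}}+\sigma_k(\mu)-\sigma_k(\tau_\rho\cdot\lambda^{(n)}),\qquad \sigma_k(\mu)\equiv\frac1{\mu_k}-\frac2{\rho-\sum_{j=1}^v\mu_j},\tag{1.2}$$
started at $1/\lambda_k^{(0)}=\sigma_k(\mu)$. A step still costs one evaluation of $\tau_\rho$. Our main result, Theorem 3.1, is that
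$$\max_k\big|\lambda_k/\lambda_k^{(n)}-1\big|\le13\,(\log2)^n\qquad\text{for all }v,\ \rho,\ \lambda,$$
where $\log2=0.693\ldots$ In particular, 51 steps always give precision $10^{-7}$.

The form of eq. (1.2) has precedents. Natural parameters are corrected in a similar way in expectation propagation [9] and in the calibration of conditional Poisson sampling [10]. The starting point is the leading saddlepoint approximation, cf. [11]. Our contribution is the global, uniform contraction estimate and its consequences.

Sect. 2 establishes the inequalities we need, and sect. 3 proves the main result. In sect. 4 we show that the Gaussian integrals can be computed at a cost independent of $\rho$ and $\lambda$, with the proof left to Appendix A. Sect. 5 gives the total operation count, the rate of the GJ scheme and the Newton acceleration. We conclude in sect. 6.

## 2 Definitions and set-up

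It is useful to allow general shape parameters. Let $a_1,\dots,a_v>0$ and $\theta\in[0,\infty)^v$, and put $a_0=1$, $\theta_0=0$. On $(0,\infty)$ define
$$f_k(y)=\frac{y^{a_k-1}e^{-\theta_ky}}{\Gamma(a_k)},\qquad H=f_0*\dots*f_v,\qquad H_k=e^{-\theta_k\cdot}*H,\qquad H_{jk}=e^{-\theta_j\cdot}*H_k.$$
Since $f_0=1$, we have $H'>0$. Let $Y=(Y_0,\dots,Y_v)$ have density $\prod_kf_k(y_k)/H(t)$ on the simplex $\sum_ky_k=t$. Write $m_k(t)=\mathbb EY_k=a_kH_k/H$ and $C_{kj}={\rm cov}(Y_k,Y_j)$. In this section, indices run from $0$ to $v$.

The *Gaussian case* is $t=\rho$, with $a_k=1/2$ and $\theta_k=1/(2\lambda_k)$ for $k\ge1$. Then $Y_k=X_k^2$ and $Y_0=\rho-X^{\rm T}X$ under the truncation, so $m_k=(\tau_\rho\cdot\lambda)_k$ for $k\geq1$.

A prime denotes $d/dt$, and $\partial_j=\partial/\partial\theta_j$, with $\partial_0$ evaluated at $\theta_0=0$. Thus $\partial_j\log H=-m_j$ and $\partial_jm_k=-C_{kj}$. We set
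$$\ell=\frac{H'}H,\qquad \ell_k=\frac{H_k'}{H_k},\qquad \phi_k=\frac H{H_k}=\frac{a_k}{m_k},\qquad p_k=m_k',\qquad \chi_k=\frac{p_k}{m_k}.$$
From $H_k'=H-\theta_kH_k$ we get
$$\ell_k=\phi_k-\theta_k,\qquad \chi_k=\ell_k-\ell,\qquad p_k=a_k-(\theta_k+\ell)m_k.\tag{2.1}$$
Differentiating the last identity gives
$$p_k'=-\ell'm_k-(\theta_k+\ell)p_k.\tag{2.2}$$
We sum over $k$, using $\sum m_k=t$ and $\sum p_k=1$, and then differentiate again:
$$t\ell'=-\ell-\sum_k\theta_kp_k,\qquad t\ell''=-2\ell'-\sum_k\theta_kp_k'.\tag{2.3}$$

### 2.1 Convexity properties of ratios of Gaussian integrals

The log-concavity of $H$, that is $\ell'\le0$, is the key result of [4] in the Gaussian case. We need to go one derivative further.

**Proposition 2.1 (Convexity).** *For all $t>0$ and all $k$:*

*i) $p_k>0$ and $\ell'<0$;*

*ii) $\phi_k''>0$ and $\ell''>0$.*

*Proof.* Let $A=a_1+\dots+a_v$. The function $t^{-A}H(t)$ is entire and positive at $0$. Hence $\ell-A/t$ and $\phi_k-(A+1)/t$ are analytic at $0$, and all the claims hold for small $t$.

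i) Suppose there is a first point at which some $p_k$ vanishes. There all $p_j\ge0$, so $\ell'<0$ by eq. (2.3). Then $p_k'>0$ by eq. (2.2), which is impossible at the first zero of a positive function. So all $p_k$ stay positive, and $\ell'<0$ by eq. (2.3).

ii) Suppose there is a first point at which one of $\ell'',\phi_0'',\dots,\phi_v''$ vanishes, and work at that point. The inequality $\phi_k''\ge0$ reads $p_k'\le2\chi_kp_k$. We claim that
$$\theta_kp_k'\le-2\ell'p_k.$$
This is clear if $p_k'\le0$. If $p_k'>0$, eq. (2.2) gives $\theta_k\chi_k\le-\ell'$, so $\theta_kp_k'\le2\theta_k\chi_kp_k\le-2\ell'p_k$.

We insert the claim for $k\ge1$ into eq. (2.3). Since $\theta_0=0$, we obtain $t\ell''\ge-2\ell'p_0>0$. The vanishing function must therefore be some $\phi_k''$.

Now differentiate $(\log\phi_k)'=\ell+\theta_k-\phi_k$ twice. With $\phi_k''=0$ and $\phi_k'/\phi_k=-\chi_k$, the result is
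$$\phi_k'''=\phi_k(\ell''+2\chi_k^3)>0.$$
This is again impossible at a first zero. ∎

Next we fix $t$ and interpolate between the $\phi_k$. For $z\ge0$, put
$$G(u)=\frac{H(t-u)}{H(t)},\qquad \Phi(z)=\Big(\int_0^te^{-zu}G(u)\,du\Big)^{-1},$$
so that $\Phi(\theta_k)=\phi_k$. Let $U_z$ have density $\Phi(z)e^{-zu}G(u)$ on $(0,t)$, and let $V_z=\Phi(z)U_z$. A dot denotes $d/dz$.

**Proposition 2.2 (Bounds on $\Phi$).** *For $x\ge0$ we have $1-x\le\mathbb P[V_z>x]\le e^{-x}$. Moreover,*
$$\tfrac12\le\dot\Phi(z)=\mathbb EV_z\le1,\qquad \mathbb EV_z^2\le2,\qquad 0\le\ddot\Phi(z)\le m_0.$$

*Proof.* The density of $V_z$ is at most $1$, which gives the lower tail bound. By Proposition 2.1 this density is log-concave, and hence so is the survival function. The logarithm of the latter has slope $-1$ at $0$, which gives the upper tail bound. The moment bounds follow.

Log-concavity also gives $\mathbb P[U_z>u+u']\le\mathbb P[U_z>u]\,\mathbb P[U_z>u']$. Integrating over $u,u'>0$ yields $\mathbb EU_z^2\le2(\mathbb EU_z)^2$. By direct differentiation,
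$$\dot\Phi=\Phi\,\mathbb EU_z,\qquad \ddot\Phi=\Phi\,[2(\mathbb EU_z)^2-\mathbb EU_z^2].$$
Thus $0\le\ddot\Phi\le\Phi\,(\mathbb EU_z)^2\le1/\Phi(z)\le1/\Phi(0)=m_0$. ∎

For $k\ge1$ we deduce
$$\phi_k-\phi_0=\theta_kr_k,\qquad r_k\equiv\int_0^1\dot\Phi(x\theta_k)\,dx\in[\tfrac12,1].\tag{2.4}$$
Since $H_0-H_k=\theta_kH_{0k}$, we also have (by continuity if $\theta_k=0$)
$$r_k=\frac{HH_{0k}}{H_0H_k}=\frac{\mathbb E[Y_0Y_k]}{m_0m_k}.\tag{2.5}$$
Eqs. (2.1) and (2.4) give, for all $j$ and $k$,
$$0<\ell_j\le\ell_0=\phi_0,\qquad 0<\chi_j\le\chi_0<\phi_0\le\phi_k\le\phi_0+\theta_k.\tag{2.6}$$

### 2.2 A lower bound on the square correlations

Put $w_k=m_k^2/a_k$ and
$$P_{kj}\equiv-\partial_j\ell_k=\delta_{kj}-C_{kj}/w_k.\tag{2.7}$$
Since $\sum_jY_j$ is constant, the rows of $P$ sum to $1$. Also, $w_kP_{kj}$ is symmetric. The covariance inequality of [4] says that $P_{kj}\ge0$ for distinct $k,j\ge1$. We show that all rows of $P$ dominate a fixed fraction of one probability vector.

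**Proposition 2.3 (Minorization).** *With $V=V_{\theta_k}$,*
$$P_{kj}\ge\delta_{kj}\,[1-\dot\Phi(\theta_k)]+c_kp_j,\qquad c_k\equiv\mathbb E\,\frac V{1+\chi_0V/\phi_k}\ge1-\log2.\tag{2.8}$$

*Proof.* Let $U=U_{\theta_k}$. Differentiating $H_k(t)=\int_0^te^{-\theta_ku}H(t-u)\,du$ gives $\partial_j\log H_k=-\delta_{kj}\mathbb EU-\mathbb E\,m_j(t-U)$. As $P_{kj}=\delta_{kj}-\partial_j(H/H_k)$, it follows that
$$P_{kj}=\delta_{kj}(1-\mathbb EV)+\phi_k\,\mathbb E[m_j(t)-m_j(t-U)].$$
By Proposition 2.1 ii), $\phi_j$ lies above its tangent: $\phi_j(t-u)\ge\phi_j(t)(1+\chi_ju)$. Therefore
$$m_j(t)-m_j(t-u)\ge\frac{p_ju}{1+\chi_ju}\ge\frac{p_ju}{1+\chi_0u}.$$
This proves the first inequality. Finally, $\chi_0\le\phi_k$, and $V$ stochastically dominates a uniform variable on $(0,1)$. Hence $c_k\ge\int_0^1\frac x{1+x}\,dx=1-\log2$. ∎

From now on, $q=\log2$ and $\|h\|=\max_kh_k-\min_kh_k$ for $h\in\mathbb R^{v+1}$. By eq. (2.8), $P=(1-q)\mathbf 1p^{\rm T}+qP_1$ with $P_1$ stochastic. As in Doeblin's classical argument for Markov chains, this yields
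$$\|Ph\|\le q\|h\|.\tag{2.9}$$
Vectors of $\mathbb R^v$ are always extended by $h_0=0$. Then $\|\cdot\|$ is a norm on $\mathbb R^v$, and $|h_k|\le\|h\|$.

## 3 Convergence of the fixed point equation

We now take $t=\rho$ and $a_1=\dots=a_v=1/2$. Given $\mu\in(0,\infty)^v$, put $\mu_0=\rho-\sum_{k\ge1}\mu_k$. When $\mu_0>0$, put also $s_k=1/(2\mu_k)-1/\mu_0$. In the variables $\theta_k=1/(2\lambda_k)$, eq. (1.2) becomes $\theta^{(0)}=s$, $\theta^{(n+1)}=F(\theta^{(n)})$, where
$$F_k(\theta)=s_k+\theta_k-(\phi_k-\phi_0)=s_k+\ell_0-\ell_k=s_k+\int_0^{\theta_k}[1-\dot\Phi(z)]\,dz.\tag{3.1}$$

**Theorem 3.1 (Universal convergence rate).** *Let $v\ge1$, $\rho>0$ and $\mu\in(0,\infty)^v$. The equation $\tau_\rho\cdot\lambda=\mu$ has a solution $\lambda\in(0,\infty)^v$ if and only if*
$$2\mu_k+\sum_{j=1}^v\mu_j<\rho,\qquad k=1,\dots,v.\tag{3.2}$$
*In that case the solution is unique, the iterates (1.2) are positive, and*
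$$\max_k\big|\lambda_k/\lambda_k^{(n)}-1\big|\le13\,(\log2)^n,\qquad n\ge0.\tag{3.3}$$

Apart from its boundary, the region (3.2) is the one found numerically in [2]. The proof has three parts: $F$ is a contraction, its fixed point is the solution, and the norm $\|\cdot\|$ controls relative errors.

**Proposition 3.1 (Contraction).** *Under eq. (3.2), $F$ maps $[0,\infty)^v$ into $(0,\infty)^v$, and $\|F(\theta)-F(\tilde\theta)\|\le q\|\theta-\tilde\theta\|$.*

*Proof.* Eq. (3.2) means that $\mu_0>0$ and all $s_k>0$. By Proposition 2.2, $F_k\ge s_k$. By eq. (2.7), $(DF\,h)_k=(Ph)_k-(Ph)_0$, so $\|DF\,h\|=\|Ph\|\le q\|h\|$. Now integrate along the segment from $\tilde\theta$ to $\theta$. ∎

**Proposition 3.2 (Definition domain).** *A solution exists if and only if eq. (3.2) holds. It is then given by the unique fixed point $\theta^*$ of $F$.*

*Proof.* At a solution, $\mu_0=m_0>0$ and $s_k=\phi_k-\phi_0=\theta_kr_k>0$. So eq. (3.2) holds and $\theta$ is a fixed point.

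Conversely, under eq. (3.2) Banach's theorem gives a unique fixed point $\theta^*$, and it is positive. There $\phi_k=s_k+\phi_0$, with $s_0=0$. The strictly decreasing function $z\mapsto\sum_{k=0}^va_k/(s_k+z)$ thus equals $\rho$ both at $z=\phi_0$ and at $z=1/\mu_0$. Hence $\phi_0=1/\mu_0$, and $m_k=\mu_k$ for all $k$. ∎

We measure errors by $\eta(\theta)=\mu_0\|\theta-\theta^*\|$. At $\theta^*$, eq. (2.6) gives $\theta_k^*-s_k=\ell_0-\ell_k\in[0,1/\mu_0)$. Also, $\partial_j\phi_0=-P_{0j}$ and $P$ is stochastic. These two facts yield, respectively,
$$\eta(\theta^{(n)})\le q^n,\qquad |\mu_0\,\phi_0(\theta)-1|\le\eta(\theta).\tag{3.4}$$
Some $\theta_k^*$ may be much smaller than $1/\mu_0$, so relative errors need a further estimate.

**Proposition 3.3 (Relative errors).** *Let $\theta\in[0,\infty)^v$ and $\eta=\eta(\theta)$. Then:*

*i) $|\dot\Phi_\theta(z)-\dot\Phi_{\theta^*}(z)|\le5\eta/2$ for all $z\ge0$;*

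*ii) the numbers $\hat\lambda_k(\theta)\equiv r_k(\theta)/(2s_k)$ satisfy $|\lambda_k/\hat\lambda_k-1|\le6\eta$.*

*Proof.* i) Since $\dot\Phi\in[1/2,1]$, we may assume $\eta\le1/5$. Let $e=\theta-\theta^*$, $e_+=\max_{j\ge0}e_j$ and $e_-=-\min_{j\ge0}e_j$. Then $e_\pm\ge0$ and $e_++e_-=\|e\|$. Along the segment $\theta^*+xe$, $0\le x\le1$,
$$\beta(u)\equiv\frac d{dx}\log G(u)=\sum_{j=0}^ve_j\,[m_j(t)-m_j(t-u)]\in[-e_-u,\ e_+u],$$
because the brackets are non-negative and sum to $u$. From $\dot\Phi=\int ue^{-zu}G\big/(\int e^{-zu}G)^2$ we get
$$\frac d{dx}\dot\Phi(z)=\Phi(z)\big\{\mathbb E[U_z\beta(U_z)]-2\,\mathbb EU_z\,\mathbb E\beta(U_z)\big\}.$$
By Proposition 2.2, both $\mathbb EU_z^2$ and $2(\mathbb EU_z)^2$ are at most $2/\Phi(z)^2$. The derivative is therefore at most $2\|e\|/\Phi(z)\le2m_0\|e\|$ in absolute value. By eq. (3.4), $m_0\le5\mu_0/4$ on the segment, and i) follows.

ii) We use i) and $0\le\ddot\Phi_{\theta^*}\le\mu_0$ in eq. (2.4), and find
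$$|r_k(\theta)-r_k(\theta^*)|\le\tfrac52\eta+\tfrac12\mu_0|e_k|\le3\eta.$$
The claim follows from $\lambda_k=r_k(\theta^*)/(2s_k)$ and $r_k(\theta)\ge1/2$. ∎

*Proof of Theorem 3.1.* Only eq. (3.3) remains. Let $\epsilon_n=\max_k|\theta_k^{(n)}/\theta_k^*-1|$, which is its left-hand side. Since $s_k/\theta_k^*=r_k(\theta^*)$, we have $\epsilon_0\le1/2$. By eq. (3.1),
$$F_k(\theta)-\theta_k^*=\int_{\theta_k^*}^{\theta_k}(1-\dot\Phi_\theta)\,dz+\int_0^{\theta_k^*}(\dot\Phi_{\theta^*}-\dot\Phi_\theta)\,dz.$$
Propositions 2.2 and 3.3, with eq. (3.4), give $\epsilon_{n+1}\le\frac12\epsilon_n+\frac52q^n$. Since $\frac{13}2+\frac52=9<13q$, induction yields $\epsilon_n\le13q^n$. ∎

**Remark 3.1.** At $\theta=0$ the vector $Y/\rho$ is Dirichlet distributed, and eq. (2.7) gives $DF=\frac2{v+4}I$. The best universal constant in Proposition 3.1 therefore lies in $[2/5,\log2]$.

## 4 Numerical computation of Gaussian integrals over $\mathcal B_v(\rho)$

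Up to the common factor $\prod_{i\ge1}\theta_i^{1/2}$, the integrals $\alpha$, $\alpha_k$ and $\alpha_{jk}$ of [2] are $H$, $\theta_kH_k$ and $(1+2\delta_{jk})\theta_j\theta_kH_{jk}$. Theorem 5.1 of [2] expands them in chi-square series, following Ruben [12]. The number of terms required is not bounded uniformly in $\lambda$. For instance, if $v=2$ and $\lambda_1\to0$, every coefficient of the series used there tends to zero, while $\alpha$ does not.

We use Laplace inversion through the saddlepoint instead. This device is classical for quadratic forms [13], and related contour representations appear in [6, 7]. A uniform lower bound for the density at the saddlepoint is also used by Power [14], in the analysis of a sampler. What we need is an error bound that is uniform in all parameters.

An *operation* means an arithmetic operation, a comparison or the evaluation of an elementary function, in exact arithmetic. Gauss–Legendre rules are taken as tabulated. All implied constants are absolute.

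**Theorem 4.1 (Uniform quadrature).** *Let $\theta\in[0,\infty)^v$, $\rho>0$, $0<\varepsilon\le1/20$ and $L=\log(1/\varepsilon)$. With $O(v[\log(v+1)+L\log L])$ operations one can compute, for all $k=0,\dots,v$:*

*i) $H$, $H_k$ and $H_{0k}$ with relative error at most $\varepsilon$;*

*ii) $\ell_k$ with absolute error at most $\varepsilon\phi_0$.*

*Each further $H_{jk}$ takes $O(L\log L)$ operations at the same relative accuracy.*

## 5 Cost of the reconstruction process

### 5.1 Total operation count

Write $[\theta]_+$ for the componentwise positive part. Passing from $\theta$ to $[\theta]_+$ only moves negative entries of $\theta-\theta^*$ towards zero, so it does not increase $\eta$.

**Corollary 5.1.** *Under eq. (3.2), all $\lambda_k$ can be computed from $\mu$ and $\rho$ with relative error $\varepsilon\le1/20$ in*
$$O\big(vL\,[\log(v+1)+L\log L]\big)$$
*operations, where $L=\log(1/\varepsilon)$.*

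*Proof.* Start from $s$ and iterate $\theta\mapsto[\tilde F(\theta)]_+$, where $\tilde F$ uses the values of $\ell_k$ from Theorem 4.1. By eq. (3.4), each step gives $\eta_{n+1}\le q\eta_n+2\varepsilon(1+\eta_n)$. Since $4\varepsilon<1-q$, the bound $\eta_n\le1$ persists, and so $\eta_n\le q^n+4\varepsilon/(1-q)$.

After $O(L)$ steps we have $\eta_n=O(\varepsilon)$. We then output $\hat\lambda$, computed from eq. (2.5). By Proposition 3.3 its relative error is $O(\varepsilon)$, and it remains to rescale $\varepsilon$ by an absolute constant. ∎

### 5.2 The slowing down of the GJ scheme

The matrix $P$ also determines the speed of eq. (1.1). The relevant quantity is
$$\kappa\equiv\max_{k\ge1}\frac{\lambda_k}{\mu_k}+\frac2{\mu_0^2}\sum_{k=1}^v\lambda_k\mu_k.$$

**Theorem 5.1 (Rate of the GJ scheme).** *For the sequence (1.1), let $x_k^{(n)}=\log(\lambda_k/\lambda_k^{(n)})$. Then*
$$0<x_k^{(n)}\le\sqrt{2\kappa v}\;e^{-n/(14\kappa)},$$
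*and*
$$\lim_{n\to\infty}\big(\max_kx_k^{(n)}\big)^{1/n}=1-\gamma\qquad\text{with}\qquad\frac{0.3}\kappa\le\gamma\le\frac{3.4}\kappa.$$
*Moreover, $\kappa\le1+3(v+2)\,{\rm tr}\,\Sigma/(2\rho)$. If $\rho\le\frac v2\min_k\lambda_k$, then also $\kappa\ge v\,{\rm tr}\,\Sigma/(8\rho)$.*

The proof compares $C$ with a diagonal matrix minus a rank-one matrix, in the manner of Hájek's approximation in survey sampling [15]. It then uses an entropy function familiar from the EM algorithm in tomography [16].

*Proof.* **Spectral comparison.** The matrix $P$ is self-adjoint for the inner product with weights $w_k$. By eq. (2.9), its eigenvalues on the orthogonal complement of the constants lie in $[-q,q]$. Let $W=\sum_{k=0}^vw_k$ and $\hat C=(C_{kj})_{k,j\ge1}$. For $h\in\mathbb R^v$, it follows that $h^{\rm T}\hat Ch$ lies between $1-q$ and $1+q$ times
$$\sum_kw_kh_k^2-\frac1W\Big(\sum_kw_kh_k\Big)^2=h^{\rm T}N^{-1}h,\qquad N\equiv{\rm diag}(1/w_k)_{k\geq1}+\mathbf 1\mathbf 1^{\rm T}/w_0.$$
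Let $D={\rm diag}(d_1,\dots,d_v)$ be positive, and put $K=\max_kd_k/w_k+\sum_kd_k/w_0$. The largest eigenvalue of $D^{1/2}ND^{1/2}$ lies in $[K/2,K]$. Therefore
$$\frac{1-q}K\le\min{\rm spec}\,\big(D^{-1/2}\hat CD^{-1/2}\big)\le\frac{2(1+q)}K.\tag{5.1}$$

**Monotonicity.** Eq. (1.1) iterates $T_k(\theta)=\theta_km_k(\theta)/\mu_k$ from $\theta_k^{(0)}=1/(2\mu_k)$. Its logarithmic Jacobian is
$$J_{kj}=\frac{\partial\log T_k}{\partial\log\theta_j}=\delta_{kj}-\frac{C_{kj}\theta_j}{m_k}=\frac{\delta_{kj}\ell_k+P_{kj}\theta_j}{\phi_k}>0.$$
So $T$ preserves order. Since $\theta_k<\phi_k$, we have $T(\theta)<\theta^{(0)}$ for every $\theta$. Hence $\theta^*<\theta^{(n+1)}<\theta^{(n)}$ componentwise, as in [2].

**Global bound.** For $\theta\ge\theta^*$, put $e=\theta-\theta^*$ and
$$\mathcal L(\theta)=\sum_{k=1}^v\mu_k\int_{\theta_k^*}^{\theta_k}\Big(1-\frac{\theta_k^*}z\Big)dz\ \le\ \sum_{k=1}^v\frac{\mu_ke_k^2}{\theta_k}.$$
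The integrand is concave and non-negative. So, at any iterate $\theta$,
$$\mathcal L(\theta)-\mathcal L(T\theta)\ge\frac12\sum_k\mu_k(\theta_k-T_k)\frac{e_k}{\theta_k}=\frac12\sum_k[\mu_k-m_k(\theta)]\,e_k=\frac12\int_0^1e^{\rm T}\hat C(\xi)\,e\,dx,$$
where $\xi=\theta^*+xe$.

We have $m_0(\xi)\ge\mu_0$, because $\partial_j\phi_0<0$. We also have $\xi_km_k(\xi)\ge\theta_k^*\mu_k$, because $T$ preserves order. The choice $d_k=\mu_k\theta_k^*/\xi_k^2$ therefore gives $K\le\kappa$ in eq. (5.1) at the point $\xi$. Since $\int_0^1d_k\,dx=\mu_k/\theta_k$, we obtain
$$\mathcal L(T\theta)\le\Big(1-\frac{1-q}{2\kappa}\Big)\mathcal L(\theta).$$
At the start, $\mathcal L(\theta^{(0)})\le\sum_k\mu_k\theta_k^{(0)}=v/2$. At step $n$,
$$\mathcal L(\theta^{(n)})\ge\tfrac12\mu_k\theta_k^*\,(x_k^{(n)})^2\ge(x_k^{(n)})^2/(4\kappa).$$
The first claim follows, as $(1-q)/4>1/14$.

**Asymptotic rate.** By the mean value formula, $x^{(n+1)}=J_nx^{(n)}$ with $J_n\to J(\theta^*)$. The limit matrix is positive. So for every $\epsilon>0$, eventually $(1-\epsilon)J(\theta^*)\le J_n\le(1+\epsilon)J(\theta^*)$ entrywise. Since $x^{(n)}>0$, the stated limit is the Perron root of $J(\theta^*)$.

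This root is $1-\gamma$, where $\gamma$ is the eigenvalue in eq. (5.1) at $\theta^*$ with $d_k=\mu_k/\theta_k^*$. For that choice, $K=\kappa$.

**Size of $\kappa$.** From $2\mu_k<\mu_0$ we get $1/\mu_0\le(v+2)/(2\rho)$, and the second term of $\kappa$ is at most ${\rm tr}\,\Sigma/\mu_0$. By eq. (2.6), $\lambda_k/\mu_k=\phi_k/\theta_k^*\le1+2\lambda_k/\mu_0$. This gives the upper bound.

If $\rho\le\frac v2\min_k\lambda_k$, then all $\theta_k^*\le v/(4\rho)$. The identity $\rho=\sum_{k\ge0}a_k/\phi_k$ and eq. (2.6) then force $\phi_0\ge v/(4\rho)$, so that $\phi_k\le2\phi_0$. Hence $\kappa\ge\sum_k\lambda_k\phi_0^2/\phi_k\ge v\,{\rm tr}\,\Sigma/(8\rho)$. ∎

In the Wishart ensembles of [2], ${\rm tr}\,\Sigma$ is of order $v$. Under strong truncation, the plain GJ scheme thus needs asymptotically of order $v^2/\rho$ steps per digit. This agrees with the exponent of about $0.95$ in $1/\rho$ fitted in [2] for the over-relaxed scheme. For the plain scheme, it rules out the exponential growth in $v$ that those fits suggested.

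### 5.3 Boosting the iteration

Newton's method converges quadratically in a neighbourhood of $\theta^*$ whose size, measured by $\eta$, is universal. This follows from a bound on second derivatives.

**Proposition 5.1 (Curvature).** *For arbitrary shape parameters as in sect. 2, and $h\in\mathbb R^{v+1}$,*
$$\Big|\sum_{j,k=0}^vh_jh_k\,\partial_j\partial_k\ell\Big|\le B\,m_0\|h\|^2,\qquad B\equiv1+\frac1{1-q}.$$

*Proof.* Differentiating $\partial_k\ell=-m_k(\ell_k-\ell)$ gives
$$\partial_j\partial_k\ell=\frac{p_k}{\phi_k}(\delta_{kj}-P_{kj})+m_k(P_{kj}-p_j).$$
This symmetric matrix annihilates constants, so we may assume $|h_k|\le\|h\|/2$. We have $|h_k-(Ph)_k|\le\|h\|$ and $1/\phi_k\le m_0$. By eq. (2.8), $|(Ph)_k-p^{\rm T}h|\le(1-c_k)\|h\|$. The quadratic form is thus bounded in absolute value by
$$\tfrac12\|h\|^2\Big[m_0+\sum_km_k(1-c_k)\Big].$$
The definition of $c_k$ and $\mathbb EV^2\le2$ give $1-c_k\le1-\dot\Phi(\theta_k)+2\chi_0/\phi_k$. We sum the two parts separately.

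For $k\ge1$, the convexity of $\Phi$ and eq. (2.5) give $m_k[1-\dot\Phi(\theta_k)]\le m_k(1-r_k)=m_0P_{0k}$. Eq. (2.8) gives $1-\dot\Phi(0)\le P_{00}$. Hence $\sum_km_k[1-\dot\Phi(\theta_k)]\le m_0$.

For the second part, $\sum_km_k/\phi_k=\sum_kw_k=W$. By eq. (2.8) and the symmetry of $w_kP_{kj}$,
$$(1-q)\,p_0W\le\sum_kw_kP_{k0}=w_0=m_0^2.$$
So $2\chi_0W\le2m_0/(1-q)$, which completes the proof. ∎

**Theorem 5.2 (Doubly exponential convergence).** *Assume eq. (3.2). Perform ten steps of eq. (1.2), followed by $j$ steps of*
$$\theta\mapsto\big[\theta+(I-DF(\theta))^{-1}(F(\theta)-\theta)\big]_+.$$
*Then $\max_k|\lambda_k/\hat\lambda_k(\theta)-1|\le2^{-2^j}$, for all $v$, $\rho$ and $\lambda$.*

*Proof.* The function $H_k$ is the function $H$ of a system with one extra component, of shape $1$ and rate $\theta_k$. In that system, $Y_0$ has mean $H_{0k}/H_k=\mathbb E\,m_0(t-U_{\theta_k})\le m_0$. Repeating the entry $h_k$ does not change $\|h\|$. So the bound of Proposition 5.1 also holds for every $\ell_k$, and
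$$\|D^2F[h,h]\|\le2Bm_0\|h\|^2.$$
By Proposition 3.1, $(I-DF)^{-1}$ has norm at most $1/(1-q)$. Before taking the positive part, the error after a Newton step is
$$(I-DF(\theta))^{-1}\big[F(\theta)-F(\theta^*)-DF(\theta)(\theta-\theta^*)\big].$$
Taylor's formula and eq. (3.4) give, for $\eta\le1/30$,
$$\eta_{\rm new}\le\frac B{1-q}\,\frac{\eta^2}{1-\eta}\le15\eta^2.$$
After the first ten steps, $\eta\le q^{10}<1/30$. Hence $15\eta\le2^{-2^j}$ after $j$ Newton steps, and Proposition 3.3 ii) applies. ∎

Sixteen steps thus give precision $2^{-64}$ on every admissible input. A Newton step is more expensive than a step of eq. (1.2), since it needs all the $H_{jk}$ and the solution of a $v\times v$ linear system.

## 6 Conclusions

The slowing down observed in [2] comes from the choice of iteration. The GJ scheme needs asymptotically of order $v\,{\rm tr}\,\Sigma/\rho$ steps per digit under strong truncation. The scheme (1.2) uses the same integrals and converges at rate $\log2$ or better throughout the domain (3.2). With the quadrature of sect. 4, the whole spectrum is recovered in a number of operations that is almost linear in $v$, polylogarithmic in the precision, and independent of $\rho$ and $\lambda$.

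These statements concern exact input and exact arithmetic. For a sample estimate of $\mu$, eq. (3.2) decides whether a solution exists, and the same rates apply when it does. We have not analysed rounding errors, and the best contraction constant within $[2/5,\log2]$ remains open.

## Appendix A. Proof of Theorem 4.1

We use two standard facts.

* There is an absolute $c_\star\in(0,1/2]$ such that every log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at least $c_\star$ on $[-c_\star,c_\star]$ [17, Lemma 5.5 and Theorem 5.14].
* Let a function be analytic and bounded by $M$ in the ellipse with foci $\pm1$ and sum of semi-axes $R>1$. Then the $n$-point Gauss–Legendre rule on $[-1,1]$ has error at most $C(R)MR^{-2n}$ [18, Theorem 19.3].

**Choice of the centre.** Let $g(z)=\sum_{j=0}^va_j/(z+\theta_j)$. The positive root $z_*$ of $g=\rho$ lies in $[1/\rho,(v+2)/(2\rho)]$. Eq. (2.6) gives $g(\phi_0)\le\rho$, so $z_*\le\phi_0$.

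Put $\nu=c_\star/\sqrt{v+2}$. In $O(\log(v+1))$ bisections we find $z_0\in[z_*,(1+\nu)z_*]$. Define
$$\omega^2=\sum_{j=0}^v\frac{a_j}{(z_0+\theta_j)^2},\qquad b_j=\frac1{\omega(z_0+\theta_j)},\qquad \delta=\frac{\rho-g(z_0)}\omega.$$
Then $\sum_ja_jb_j^2=1$, $b_j\le b_0\le1$ and $1/\omega\le z_0\le2\phi_0$. We have $\rho\le(1+\nu)g(z_0)$, and $g(z_0)\le\omega\sqrt{v+2}$ by Cauchy–Schwarz. Hence $0\le\delta\le c_\star$.

**Inversion formulas.** The Laplace transform of $H$ is $\prod_{j=0}^v(z+\theta_j)^{-a_j}$. We substitute $z=z_0+\zeta/\omega$ in the inversion integral and write
$$\mathcal G(\zeta)=e^{\delta\zeta}\prod_{j=0}^v\frac{e^{a_jb_j\zeta}}{(1+b_j\zeta)^{a_j}},\qquad g_k(\zeta)=\frac1{1+b_k\zeta},\qquad I[f]=\frac1{2\pi i}\int_{-i\infty}^{i\infty}f\,\mathcal G\,d\zeta.$$
With $Z=\omega^{-1}e^{z_0\rho}\prod_j(z_0+\theta_j)^{-a_j}$, we obtain
$$H=Z\,I[1],\qquad H_k=Z\omega b_k\,I[g_k],\qquad H_{jk}=Z\omega^2b_jb_k\,I[g_jg_k],\qquad \ell_k=z_0+\frac{I[\zeta g_k]}{\omega\,I[g_k]}.\tag{A.1}$$

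**Lower bounds.** Let $S$ have density proportional to $e^{-z_0t}H(t)$. This density is log-concave by Proposition 2.1, with mean $g(z_0)$ and variance $\omega^2$. Let $\varphi$ be the density of $(S-\mathbb ES)/\omega$, and let $E,E'$ be independent standard exponential variables. Fourier inversion gives
$$I[1]=\varphi(\delta),\qquad I[g_k]=\mathbb E\,\varphi(\delta-b_kE),\qquad I[g_jg_k]=\mathbb E\,\varphi(\delta-b_jE-b_kE').$$
Each of these is at least $c_\star\,\mathbb P[E+E'\le c_\star]$, a positive absolute constant.

**Bounds on the integrand.** For $u=re^{i\psi}$,
$$\frac d{dr}\,{\rm Re}\,[u-\log(1+u)]=\frac{r(\cos2\psi+r\cos\psi)}{|1+u|^2}.$$
This is non-positive for $\pi/2\le|\psi|\le3\pi/4$, so $|\mathcal G|\le1$ in those two sectors. At $\psi=\pm2\pi/3$ it is at most $-r/[2(1+r)]$. Using $\sum_ja_jb_j^2=1$ and $b_j\le1$, we deduce
$$|\mathcal G(re^{\pm2\pi i/3})|\le\sqrt{1+r}\;e^{-r/2}.\tag{A.2}$$
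For $|u|\le1/2$ we have $|u-\log(1+u)|\le|u|^2$, so $|\mathcal G|\le2$ on the disc $|\zeta|\le1/2$.

Let $\Omega$ be the union of this disc and the two sectors. On $\Omega$ we have $|g_k|\le2$. Every integrand in eq. (A.1) is therefore analytic on $\Omega$ and bounded there by $8(1+|\zeta|)$.

For fixed parameters, the integrands are $O(|\zeta|^{-3/2})$ at infinity in the sectors. We may thus move the contour to the rays $\arg\zeta=\pm2\pi/3$. By eq. (A.2), all the integrals are bounded by an absolute constant.

**Quadrature.** By eq. (A.2), cutting the rays at a suitable radius $O(L)$ changes each integral by $O(\varepsilon)$. We split what remains of each ray into the $O(\log L)$ panels $[0,\frac14],[\frac14,\frac12],[\frac12,1],\dots$

Each panel is the focal segment of an ellipse contained in $\Omega$, with an absolute parameter $R>1$. For the first panel we use the disc, and for the others the scale invariance of the sectors. So $O(L)$ nodes per panel give total error $O(\varepsilon)$.

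The lower bounds turn this into relative error $O(\varepsilon)$ for $H$, $H_k$ and $H_{jk}$. For $\ell_k$ they give absolute error $O(\varepsilon/\omega)=O(\varepsilon\phi_0)$. Rescaling $\varepsilon$ by an absolute constant gives the stated accuracy.

There are $O(L\log L)$ nodes. At each of them, $\mathcal G$ and all the $g_k$ take $O(v)$ operations, and each further product $g_jg_k\mathcal G$ takes $O(1)$. Each bisection takes $O(v)$ operations. This gives the stated count. ∎
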